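# The True and the Sampled Lipschitz Constant of Deep Periodically Activated Coordinate Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In practice, the Lipschitz constant of a periodically activated network is replaced by the largest Jacobian norm seen on a sample. We determine how much this misses at Gaussian initialization. Consider a cosine network of width $n$, depth $L$ and input dimension $d$ in the chaotic phase, with $\log n\ll L\ll n/d$. At any fixed input, its directional derivatives agree with their infinite-width predictions. Its Lipschitz constant on a unit cube nevertheless exceeds the prediction by the factor
$$\exp\big((1+o(1))\,\sigma L\sqrt{2\lambda d/n}\big),$$
where $\lambda$ is the Lyapunov exponent and $\sigma$ is an explicit function of the frequency. A sample of $e^{\alpha\lambda dL}$ points detects at most a fraction $\sqrt\alpha$ of this exponent, and regular grids attain that fraction. Sampling therefore starts to fail at depth $\sqrt{n/d}$, well before the depth $n$ at which pointwise finite-width effects appear. We also give an application to the Neural Tangent Kernel (NTK).

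## 1. Introduction

Periodic activations are widely used to represent signals as functions of a few coordinates (Sitzmann et al., 2020). Saratchandran, Chng and Lucey (2024) studied the NTK of the model
$$f_0(x)=x\in\mathbb R^d,\qquad f_k=T_k(f_{k-1}),\qquad T_k(z)=\cos(sW_k^Tz),\qquad 1\le k\le L,$$
with frequency $s$ and output $f_{L+1}=W_{L+1}^Tf_L$. Here $L$ counts hidden layers, each of width $n$.

Their analysis assumes an upper bound on the Lipschitz constants of the hidden layers. Such constants are hard to compute (Virmaux and Scaman, 2018), so they test the assumption on an empirical substitute. For a cube $\Omega$ and a finite sample $X\subset\Omega$, the two quantities are
$$\mathrm{Lip}(\Omega)=\max_{x\in\Omega}\|Df_L(x)\|_{op},\qquad \mathrm{ELip}(X)=\max_{x\in X}\|Df_L(x)\|_{op}.$$
The second is only a lower bound for the first. *How far apart are they, and how many samples close the gap?*

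At a single input, the logarithm of a directional derivative fluctuates only by $\sqrt{L/n}$, which suggests a small gap when $L\ll n$. However, the network stretches its domain by $e^{\lambda L}$. A unit cube thus contains about $e^{\lambda dL}$ inputs that the network can tell apart, and the Lipschitz constant picks out the largest of their fluctuations. Our contributions are the following.

1. We compute $\log\mathrm{Lip}(\Omega)$ up to and including the leading finite-width correction, with its exact constant.
2. We find the exact trade-off between the size of a sample and the part of this correction that it detects.
3. We extend the formula to exponentially large domains, and show that the same exceptional inputs make the NTK badly conditioned.

No estimate from Saratchandran et al. (2024) is used below.

## 2. Notation and Assumptions

**Notation.** Inputs carry the Euclidean inner product. Hidden layers carry $\langle z,z'\rangle=z^Tz'/n$. The associated norms are written $|\cdot|$, and operator norms refer to them. We write $w_{kj}$ for the $j$-th column of $W_k$, and $\mathcal F_k$ for the $\sigma$-field generated by $W_1,\dots,W_k$. Cubes are closed and axis-parallel. Constants $c,C>0$ do not depend on $n,L,d$. "W.h.p." means with probability tending to one, and $o_P,O_P$ denote orders in probability.

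**Weights.** All entries are independent. Those of $W_1$ are $\mathcal N(0,1)$ and the others are $\mathcal N(0,1/n)$. Other constant factors in the variances can be absorbed into $s$ and the input. Given $\mathcal F_{k-1}$, the processes $z\mapsto w_{kj}^Tz$ are i.i.d. centred Gaussian with covariance $\langle z,z'\rangle$.

**Infinite width.** Put
$$Q(q)=\frac{1+e^{-2s^2q}}2,\qquad M(q,b)=\frac{s^2}2\Big[1-(1-4s^2b^2)e^{-2s^2q}\Big],\qquad B(q,b)=\frac{Q'(q)\,b}{\sqrt{M(q,b)}}.$$
For an input $x$ and a unit vector $u$, start from $(\bar q_0,\bar b_0)=(|x|^2,\langle x,u\rangle)$ and iterate
$$\bar q_k=Q(\bar q_{k-1}),\qquad \bar b_k=B(\bar q_{k-1},\bar b_{k-1}),\qquad \bar m_k=M(\bar q_{k-1},\bar b_{k-1}).\tag{1}$$
At fixed depth, $|\partial_uf_L(x)|$ converges as $n\to\infty$ to $A_L(x,u)=\prod_{k\le L}\bar m_k^{1/2}$. Define
$$\mathrm{Lip}_\infty(\Omega)=\max_{x\in\Omega,\ |u|=1}A_L(x,u),\qquad \Xi(x,u)=\log\frac{|\partial_uf_L(x)|}{A_L(x,u)}.$$
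Let $q_*\in(\frac12,1)$ be the fixed point of $Q$, and set
$$\omega=e^{-2s^2q_*}=2q_*-1,\qquad \chi=M(q_*,0)=s^2(1-q_*),\qquad \lambda=\tfrac12\log\chi.$$

**Assumptions.**

- **A1.** The frequency $s$ is fixed and $\chi>1$. This is the chaotic phase, $s>1.48\ldots$.
- **A2.** As $n\to\infty$, we have $L/\log n\to\infty$ and $dL/n\to0$. The dimension $d$ may be fixed or may grow.
- **A3.** Inputs lie in $\mathbb H=\{x:x_1\ge c_0\}$ for a fixed $c_0>0$.

A3 reflects the fact that the network is even and has zero derivative at the origin.

**The constant $\sigma$.** The strictly convex map $R(r)=e^{-s^2q_*}\cosh(s^2r)$ satisfies $R(0)>0$, $R(q_*)=q_*$ and $R'(q_*)=\chi>1$. It therefore has exactly one fixed point $r_*\in(0,q_*)$, and $0<R'(r_*)<1$. Let
$$h(U,G)=\frac{\sin^2(sU)}{1-\omega}\Big(G^2-\frac{s^2\omega}{1+s^2\omega}\Big),\qquad \sigma^2=\tfrac12\,\mathbb E\big(h(U,G)-h(U',G')\big)^2.$$
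Here $U,U'$ are centred jointly Gaussian with variance $q_*$ and covariance $r_*$, and $G,G'$ are standard Gaussians independent of each other and of $(U,U')$. Evaluating the expectation gives
$$\sigma^2=\frac1{(1-\omega)^2}\left[\frac{3-4\omega+\omega^4}4+\frac{1+\omega^4-2\omega^2\cosh(4s^2r_*)}{8(1+s^2\omega)^2}\right]>0.$$

## 3. Main Result

The first theorem compares the true, sampled and infinite-width Lipschitz constants.

**Theorem 3.1.** *Assume A1–A3. Let $\Omega\subset\mathbb H$ be a unit cube and put $\Gamma=\sigma L\sqrt{2\lambda d/n}$.*

*(a) The true Lipschitz constant satisfies*
$$\log\frac{\mathrm{Lip}(\Omega)}{\mathrm{Lip}_\infty(\Omega)}=(1+o_P(1))\,\Gamma.$$

*(b) Fix $\alpha\in[0,1]$. If $X\subset\Omega$ is independent of the weights and $\log|X|\le(\alpha+o(1))\lambda dL$, then*
$$\log\frac{\mathrm{ELip}(X)}{\mathrm{Lip}_\infty(\Omega)}\le(\sqrt\alpha+o_P(1))\,\Gamma.$$
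*Equality holds if $\alpha>0$ and $X$ is the regular grid on $\Omega$ with $\log|X|=(\alpha+o(1))\lambda dL$.*

Thus $\mathrm{Lip}/\mathrm{Lip}_\infty\to1$ if $dL^2\ll n$. If $dL^2\gg n$, the ratio diverges, and so does $\mathrm{Lip}/\mathrm{ELip}$ for every sample of size $e^{o(dL)}$. Recovering $\Gamma$ to leading order takes $\chi^{(1+o(1))dL/2}$ preassigned points.

As $s\to\infty$ we have $\sigma^2\to7/8$ and $\chi\sim s^2/2$. For He initialization at frequency $30$, which is $s=30\sqrt2$ here, this gives $\Gamma\approx2.44\,L\sqrt{d/n}$ and a sample size of about $30^{dL}$.

The second theorem covers larger domains and the least stretched inputs.

**Theorem 3.2.** *Assume A1–A3. Let $\Omega\subset\mathbb H$ be a cube of side $\ell\ge1$ such that $H=d(\lambda L+\log\ell)=o(n)$. Then, over $x\in\Omega$ and $|u|=1$, both $\max\Xi$ and $-\min\Xi$ equal*
$$(1+o_P(1))\,\sigma\sqrt{2HL/n}.$$
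*In particular, for every sequence $\varepsilon_n\to0$, the Lipschitz constant of $f_L$ on $\mathbb R^d$ is w.h.p. at least $\exp(\lambda L+\varepsilon_n\sqrt L)$.*

## 4. Proof of Theorems 3.1 and 3.2

We replace $\Xi$ by a martingale, reduce the cube to a finite set, and then use the formula for the maximum of the martingale from Section 6.

A *track* consists of a deterministic input $x\in\mathbb H$, a starting layer $t$, and a nonzero $\mathcal F_t$-measurable vector $v_t$. For a track, put
$$z_k=f_k(x),\qquad v_k=DT_k(z_{k-1})v_{k-1},\qquad e_k=v_k/|v_k|.$$
Almost surely $v_k\neq0$. A pair $p=(x,u)$ defines the track with $t=0$ and $v_0=u$, for which $v_k=\partial_uf_k(x)$.

Let $Y_{kj}$ be $h(w_{kj}^Tz_{k-1},w_{kj}^Te_{k-1})$ minus its conditional mean given $\mathcal F_{k-1}$, and put
$$S_k=\frac1n\sum_{l=t+1}^k\sum_{j=1}^nY_{lj},\qquad S=S_L.$$
Given $\mathcal F_{k-1}$, the $Y_{kj}$ are i.i.d., centred, and have sub-exponential norm at most $C$.

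**Lemma 4.1.** *Let $cL\le H=o(n)$, and fix a family of at most $e^{CH}$ tracks. W.h.p. all of them satisfy, for $t\le k\le L$,*
$$\log\frac{|v_k|}{|v_t|}=\lambda(k-t)+S_k+O(1),\qquad S_k=O\big(\sqrt{HL/n}\big),\tag{2}$$
*and those defined by pairs satisfy*
$$\Xi(p)=S(p)+O\big(\sqrt{H/n}\big).\tag{3}$$

In particular, $\Xi(p)=O_P(\sqrt{L/n})$ for any single pair $p$.

**Lemma 4.2.** *For $\Omega$ as in Theorem 3.2, w.h.p.*
$$\max_\Omega\|Df_L\|_{op}\le e^{\lambda L+o(L)},\qquad\max_\Omega\|D^2f_L\|_{op}\le e^{2\lambda L+o(L)}.$$

Both lemmas are proved in Appendix B. We also use Lemma A.1, which says that $\log A_L=\lambda L+O(1)$ and that $\log A_L$ is $C$-Lipschitz in $(x,u)$.

**Proof of Theorem 3.2.** Fix $\varepsilon>0$. Let $\mathcal P$ be the product of an $e^{-(\lambda+\varepsilon)L}$-net of $\Omega$ and an $e^{-\varepsilon L}$-net of the unit sphere. Since $\log d=o(L)$, we can arrange that
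$$\log|\mathcal P|\le H+3\varepsilon dL\le(1+3\varepsilon/\lambda)H.$$

Given a pair $p$, let $p'\in\mathcal P$ be its approximation in these nets. Lemma 4.2 gives $|v_L(p)-v_L(p')|\le e^{(\lambda-\varepsilon)L+o(L)}$, while (2) gives $|v_L(p')|=e^{\lambda L+o(L)}$. Together with Lemma A.1, this shows that w.h.p., for all $p$,
$$|\Xi(p)-\Xi(p')|\le e^{-\varepsilon L/2}\le1/n.\tag{4}$$
The error in (3) is $o(\sqrt{HL/n})$. So (3), (4) and Theorem 6.1(a) give the upper bounds on $\pm\Xi$ after letting $\varepsilon\to0$.

For the lower bounds, apply (3) and Theorem 6.1(b) to a grid of spacing $e^{-\lambda L}$ in $\Omega$. For the last assertion, choose $\ell$ so that $H=o(n)$ and $H/n\gg\varepsilon_n^2+1/L$. ∎

**Proof of Theorem 3.1.** We have $\mathrm{Lip}\le\mathrm{Lip}_\infty\,e^{\max\Xi}$, so Theorem 3.2 with $\ell=1$ gives the upper bound in (a).

For the upper bound in (b), condition on $X$. Repeat the preceding argument with $\mathcal P$ equal to the product of $X$ and the net of the sphere. Now $\log|\mathcal P|\le(\alpha\lambda+3\varepsilon)dL$.

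For the lower bound in (b), let $(x^*,u^*)$ maximize $A_L$. Keep only the grid points in a subcube of $\Omega$ of side $n^{-2}$ that contains $x^*$. Since $\log n=o(L)$, we retain a grid with $e^{(\alpha+o(1))\lambda L}$ points per side. On this grid,
$$\log A_L(x,u^*)\ge\log\mathrm{Lip}_\infty-C\sqrt d/n^2.$$
Theorem 6.1(b) and (3) give $\max_x\Xi(x,u^*)=(\sqrt\alpha+o_P(1))\Gamma$, as required. Taking $\alpha=1$ gives the lower bound in (a). ∎

## 5. Implication for the Neural Tangent Kernel

Let $K(x,x')=\nabla_Wf_{L+1}(x)^T\nabla_Wf_{L+1}(x')$ be the empirical NTK. The inputs responsible for Theorem 3.1 also create outliers on its diagonal.

**Theorem 5.1.** *Assume A1, A2 and $\Gamma/\log n\to\infty$. Let $\Omega=[1,2]^d$ and fix $x\in\Omega$. There is a weight-dependent $x'\in\Omega$ with*
$$K(x',x')\ge e^{(2-o_P(1))\Gamma}K(x,x).$$
*Hence the NTK matrix of every data set containing $x$ and $x'$ has condition number at least $e^{(2-o_P(1))\Gamma}$.*

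**Proof.** Let $(x',u)$ be an $\mathcal F_L$-measurable maximizer of $|\partial_uf_L|$ on $\Omega$. Given $\mathcal F_L$, the derivative $\partial_uf_{L+1}(x')$ is $\mathcal N(0,\mathrm{Lip}^2)$.

This derivative equals $g^TW_1^Tu$, where $g$ is the gradient of the output with respect to $W_1^Tx'$. The first layer alone gives $K(x',x')\ge|x'|^2g^Tg\ge g^Tg$. The largest singular value of $W_1$ is w.h.p. at most $3\sqrt n$. Thus $K(x',x')\ge\mathrm{Lip}^2/n^2$ w.h.p.

At $x$, let $v_L^{k,j}$ be the endpoint of the track started at layer $k$ from the $j$-th coordinate vector. The chain rule gives
$$\mathbb E[K(x,x)\mid\mathcal F_L]\le n+Cn\sum_{k,j}|v_L^{k,j}|^2.$$
By (2) with $H=L$, w.h.p. each of these tracks satisfies $|v_L^{k,j}|^2\le Ce^{2\lambda L+2S}$. By (5) below, $\mathbb Ee^{2S}\le e^{CL/n}$. Markov's inequality now gives $K(x,x)\le n^4e^{2\lambda L}$ w.h.p. Theorem 3.1(a) finishes the proof. ∎

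## 6. Maximum of the Martingale Field

The values of $S$ at two inputs share a common component, and in the layers before the inputs separate they share much more. The next theorem shows that only the common component affects the constant at leading order. This is why $\sigma$ is defined through a difference.

**Theorem 6.1.** *Assume A1–A3 and $cL\le H=o(n)$.*

*(a) If $\mathcal P$ is a deterministic set of at most $e^H$ pairs, then*
$$\max_{\mathcal P}S\le(1+o_P(1))\,\sigma\sqrt{2HL/n}.$$

*(b) Let $X\subset\mathbb H$ be a cubical grid with $N$ points per side and spacing $\delta$, where*
$$H=d\log N,\qquad\log N\ge cL,\qquad\delta\ge e^{-\lambda L-o(L)},\qquad N\delta\ge e^{-o(L)}.$$
*Then equality holds in (a) for $\mathcal P=X\times\{u\}$, for any deterministic unit vector $u$.*

*Both statements also hold for $-S$.*

The proof is in Appendix C.

## 7. Related Work

Lipschitz constants of random ReLU networks were bounded by Nguyen et al. (2021), Buchanan et al. (2021) and Geuchen et al. (2023). The sharpest result known to us is that of Dirksen et al. (2026). For bias-free networks with scalar output and $n\gtrsim dL^6\log(eL)$, they obtain the order $\sqrt{d\log(eL)}$ up to absolute constants. For smooth activations, Dick et al. (2026) prove a depth-independent upper bound for tanh networks with Xavier weights, at width of order $L^3d^2(1+\log d)$. Like them, we control higher derivatives by isolating the term that is linear in the highest derivative. These results do not cover chaotic smooth networks or identify a leading constant. Theorem 3.1 does both, whenever $\log n\ll L\ll n/d$.

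Infinite-width recursions such as (1), and the chaotic phase, go back to Poole et al. (2016). Hanin and Nica (2020) identified $L/n$ as the scale of gradient fluctuations at one input. Caesar (2026) describes the logarithmic distance between two given inputs as a random walk at finite width. Storm et al. (2024) study how finite-time Lyapunov exponents vary over the input space. We have not found the maximum over inputs determined in this literature.

Our lower bound uses the standard comparison of a logarithmically correlated field with a tree; see Arguin (2017) for a survey. We carry it out with the soft-maximum and Lindeberg arguments of Chatterjee (2005, 2006).

## 8. Discussion and Conclusion

A deep cosine network has two finite-width scales. Infinite-width theory describes each fixed input as long as $L\ll n$, but it describes the worst input only while $L\ll\sqrt{n/d}$. Past the smaller scale, a measured Lipschitz constant can agree with infinite-width theory and still be far below the true one.

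The results are asymptotic and concern initialization. They do not cover bounded depth, which includes the Lipschitz experiments of Saratchandran et al. (2024). They also leave out $\chi\le1$ and $dL\gtrsim n$, and on all of $\mathbb R^d$ we prove only a lower bound. Finally, Theorem 3.1(b) concerns samples chosen in advance. The tree structure suggests that an adaptive coarse-to-fine search needs far fewer evaluations, but we do not prove this.

## References

- Arguin, L.-P. (2017). Extrema of log-correlated random variables: principles and examples. In *Advances in Disordered Systems, Random Processes and Some Applications*.
- Buchanan, S., Gilboa, D., Wright, J. (2021). Deep networks and the multiple manifold problem. ICLR.
- Caesar, A. (2026). Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582.
- Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. Preprint.
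- Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.
- Dick, J., Feischl, M., Zehetgruber, F. (2026). High probability derivative bounds for random tanh neural networks on a hypercube. arXiv:2608.26526.
- Dirksen, S., Finke, P., Geuchen, P., Stöger, D., Voigtlaender, F. (2026). Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.
- Geuchen, P., et al. (2023). Upper and lower bounds for the Lipschitz constant of random neural networks. Preprint.
- Hanin, B., Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.* 376.
- Nguyen, Q., Mondelli, M., Montúfar, G. (2021). Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML.
- Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., Ganguli, S. (2016). Exponential expressivity in deep neural networks through transient chaos. NeurIPS.
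- Saratchandran, H., Chng, S.-F., Lucey, S. (2024). Analyzing the neural tangent kernel of periodically activated coordinate networks. arXiv:2402.04783.
- Sitzmann, V., Martel, J., Bergman, A., Lindell, D., Wetzstein, G. (2020). Implicit neural representations with periodic activation functions. NeurIPS.
- Storm, L., Linander, H., Bec, J., Gustavsson, K., Mehlig, B. (2024). Finite-time Lyapunov exponents of deep neural networks. arXiv:2306.12548.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Virmaux, A., Scaman, K. (2018). Lipschitz regularity of deep neural networks: analysis and efficient estimation. NeurIPS.

## A. Preliminary lemmas

We use three standard facts (Vershynin, 2018).

- An average of $n$ independent centred variables of bounded sub-exponential norm exceeds $y$ in modulus with probability at most $2e^{-cn\min(y^2,y)}$.
- With probability $1-Le^{-cn}$, we have $|W_k^Ty|\le3|y|$ for all $k\le L$ and all $y$.
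- A centred variable $Y$ of bounded sub-exponential norm satisfies
$$\log\mathbb Ee^{\tau Y}\le\tfrac12\tau^2\,\mathrm{Var}\,Y+C|\tau|^3\qquad(|\tau|\le c).\tag{5}$$

**Lemma A.1.** *On $\mathcal R=[0.45,1]\times[-1,1]$ we have $|Q'|\le\frac12$ and $|\partial_bB|\le\frac12$. If (1) is started from $\bar q_0\ge c$ and $\bar b_0^2\le\bar q_0$, then for $k\ge1$,*
$$(\bar q_k,\bar b_k)\in\mathcal R,\qquad|\bar q_k-q_*|+|\bar b_k|\le C2^{-k},\qquad\tfrac12\sum_{l\le k}\log\bar m_l=\lambda k+O(1).$$
*Moreover, $\log A_L$ is $C$-Lipschitz in $(x,u)$ for $x\in\mathbb H$.*

**Proof.** Since $1<\chi<s^2/2$, we have $s^2>2$. On $\mathcal R$ this gives $|Q'|\le2e^{-1.8}$ and $M(q,0)\ge1-e^{-1.8}$. Because $M(q,b)-M(q,0)$ is a positive multiple of $b^2$,
$$|\partial_bB|=|Q'|\,M(q,0)\,M(q,b)^{-3/2}\le|Q'|\,M(q,0)^{-1/2}<\tfrac12.$$

Clearly $\bar q_1\in[\frac12,1]$. Applying Cauchy–Schwarz to the three expectations in (6) below gives $B^2\le Q\le1$ whenever $b^2\le q$. So the iterates enter $\mathcal R$ at the first step. Since $B(q,0)=0$, they stay there and contract to $(q_*,0)$. Summing gives the estimate for $\sum\log\bar m_l$.

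The map $(x,u)\mapsto(\bar q_1,\bar b_1,\log\bar m_1)$ is $C$-Lipschitz on $\mathbb H$, because the factor $e^{-2s^2|x|^2}$ dominates all polynomial terms. A change of size $y$ in $(\bar q_1,\bar b_1)$ changes $(\bar q_k,\bar b_k)$ by at most $Ck2^{-k}y$. These bounds are summable in $k$. ∎

The next lemma bounds the total squared deviation over all layers. Bounding each layer separately would lose a factor $L$.

**Lemma A.2.** *Let $cL\le H=o(n)$. Consider at most $e^{CH}$ adapted sequences $(\xi_k)_{k\le L}$. Suppose that, given $\mathcal F_{k-1}$, each $\xi_k$ is an average of $n$ independent centred variables of sub-exponential norm at most $C$. Then w.h.p. every sequence satisfies $\sum_k\xi_k^2=O(H/n)$.*

**Proof.** The tail bound above gives $\mathbb E[e^{c'n\min(\xi_k^2,1)}\mid\mathcal F_{k-1}]\le C$ for some $c'>0$. Therefore
$$\mathbb P\Big(\sum_k\min(\xi_k^2,1)>C'H/n\Big)\le C^Le^{-c'C'H}.$$
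Take a union bound with $C'$ large. Since $C'H/n<1$ for large $n$, the truncation can be removed. ∎

**Lemma A.3.** *Let $(Y_p)$ be finitely many centred variables of sub-exponential norm at most $C$, with any joint law. Let $\pi$ be a deterministic probability vector. For $|\tau|\le c$,*
$$\mathbb E\log\sum_p\pi_pe^{\tau Y_p}=\frac{\tau^2}4\sum_{p,p'}\pi_p\pi_{p'}\mathrm{Var}(Y_p-Y_{p'})+O(|\tau|^3),$$
*uniformly in $\pi$ and in the number of variables.*

**Proof.** Let $g(\tau)=\log\sum_p\pi_pe^{\tau Y_p}$. Then $g(0)=0$, $\mathbb Eg'(0)=0$, and $g''(0)=\frac12\sum\pi_p\pi_{p'}(Y_p-Y_{p'})^2$. The third derivative is a third central moment under the tilted weights, so
$$|g'''(\tau)|\le8\,\frac{\sum_p\pi_p|Y_p|^3e^{\tau Y_p}}{\sum_p\pi_pe^{\tau Y_p}}\le8\sum_{p,p'}\pi_p\pi_{p'}|Y_p|^3e^{\tau(Y_p-Y_{p'})}.$$
The second step is Jensen's inequality. By Hölder's inequality, the right side has bounded expectation. Taylor's formula concludes. ∎

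## B. Proof of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** Put $q_k=|z_k|^2$, $b_k=\langle z_k,e_k\rangle$ and $m_k=|v_k|^2/|v_{k-1}|^2$. With $U_j=w_{kj}^Tz_{k-1}$ and $G_j=w_{kj}^Te_{k-1}$, the numbers $q_k$, $m_k$ and $b_k\sqrt{m_k}$ are the averages over $j$ of
$$\cos^2(sU_j),\qquad s^2\sin^2(sU_j)G_j^2,\qquad-\tfrac s2\sin(2sU_j)G_j.$$
At $(q,b)=(q_{k-1},b_{k-1})$, Gaussian integration by parts gives their conditional means as
$$Q(q),\qquad M(q,b),\qquad Q'(q)\,b.\tag{6}$$

Let $\xi_k=(\xi_k^q,\xi_k^m,\xi_k^b)$ be the three deviations from these means. The first is defined in every layer, and we set the other two to zero up to layer $t$. By Lemma A.2, w.h.p. $\sum_k|\xi_k|^2=O(H/n)$ for all tracks. Work on this event. Then $q_k\in[0.45,1]$ for $k\ge1$, and $|b_k|\le\sqrt{q_k}$.

Relabel the layers so that $t=0$, and run (1) from the actual starting values $(q_0,b_0)$. Write $\tilde q_k=q_k-\bar q_k$ and $\tilde b_k=b_k-\bar b_k$. Since $M\ge c$, we have $b_k=B(q_{k-1},b_{k-1})+O(|\xi_k|)$. Lemma A.1 then gives
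$$|\tilde q_k|\le\tfrac12|\tilde q_{k-1}|+|\xi_k|,\qquad|\tilde b_k|\le\tfrac12|\tilde b_{k-1}|+C|\tilde q_{k-1}|+C|\xi_k|.$$
Hence $\rho_k=|\xi_k|+|\tilde q_{k-1}|+|\tilde b_{k-1}|$ satisfies $\sum_k\rho_k^2=O(H/n)$. In particular, for tracks defined by pairs,
$$q_k=q_*+o(1),\qquad b_k=o(1),\qquad m_k=\chi+o(1),\qquad\text{uniformly for }k\ge\sqrt L.\tag{7}$$

Put $a=Q'(q_*)=-s^2\omega$. Since $M(q,0)=s^2(1-Q(q))$ and $M$ is even in $b$, we have $\nabla M(q_*,0)=(-s^2a,0)$. Taylor expansion and Lemma A.1 give
$$\log\frac{m_k}{\bar m_k}=\frac{\xi_k^m-s^2a\,\tilde q_{k-1}}\chi+O(\rho_k^2+2^{-k}\rho_k),$$
$$\tilde q_k=a\,\tilde q_{k-1}+\xi_k^q+O(\rho_k^2+2^{-k}\rho_k).$$
The error terms sum to $O(\sqrt{H/n})$. Summing the second identity gives
$$(1-a)\sum_{l\le k}\tilde q_{l-1}=\sum_{l\le k}\xi_l^q+O(\sqrt{H/n}).$$
Substituting this into the sum of the first identity, we obtain
$$\frac12\sum_{l\le k}\log\frac{m_l}{\bar m_l}=\frac1{2\chi}\sum_{l\le k}\Big(\xi_l^m-\frac{s^2a}{1-a}\,\xi_l^q\Big)+O(\sqrt{H/n}).$$

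The sum on the right, with its prefactor, is exactly $S_k$. This follows from $\cos^2=1-\sin^2$ and $s^2/(2\chi)=1/(1-\omega)$. We have proved (3), and Lemma A.1 gives the first part of (2). Finally, $|S_k|\le C\sum_l|\xi_l|=O(\sqrt{HL/n})$ by Cauchy–Schwarz. ∎

**Proof of Lemma 4.2.** Work on the event that $|W_k^Ty|\le3|y|$ for all $k$ and $y$. Since $\|y\|_\infty\le\sqrt n\,|y|$, we have
$$\|D^iT_k\|_{op}\le(3s)^in^{(i-1)/2}.$$
The chain rule and induction give the crude bounds $\|D^if_L\|_{op}\le n^2C^L\le e^{C_1L}$ for $i\le3$. It therefore suffices to prove the lemma on an $e^{-C_1L}$-net of $\Omega$. Such a net can be chosen with $e^{O(H)}$ points.

At a net point, (2) gives $|\partial_if_k|\le e^{\lambda k+o(L)}$ for every coordinate $i$ and every $k$. For second derivatives,
$$\partial_i\partial_{i'}f_L=\sum_{k=1}^LDT_L\cdots DT_{k+1}\,\zeta_k,\qquad\zeta_k=D^2T_k(z_{k-1})[\partial_if_{k-1},\partial_{i'}f_{k-1}].$$
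The vector $\zeta_k$ is $\mathcal F_k$-measurable, and $|\zeta_k|\le C\sqrt n\,e^{2\lambda k+o(L)}$.

Add the tracks started from these vectors to the family, using any unit vector when $\zeta_k=0$. The family still has $e^{O(H)}$ members. By (2), the $k$-th summand has norm at most $e^{2\lambda k+\lambda(L-k)+o(L)}\le e^{2\lambda L+o(L)}$. Summing over $k$ and passing from coordinates to operator norms costs a factor of at most $Ld=e^{o(L)}$. ∎

## C. Proof of Theorem 6.1

For pairs $p=(x,u)$ and $p'=(x',u')$, put
$$V_k(p,p')=\mathrm{Var}\big(Y_{k1}(p)-Y_{k1}(p')\mid\mathcal F_{k-1}\big)\le C.$$

**Lemma C.1.** *Fix $\varepsilon\in(0,1)$ and a set of at most $e^{CH}$ pairs, where $cL\le H=o(n)$. W.h.p. $V_k(p,p')=2\sigma^2+o(1)$, uniformly over $p,p'$ in the set and $k\in[\varepsilon L,L]$ such that $|x-x'|\ge e^{-(1-\varepsilon)\lambda k}$.*

**Proof.** Primes refer to the track of $p'$. Put
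$$r_l=\langle z_l,z_l'\rangle,\quad\Delta_l=|z_l-z_l'|^2,\quad\beta_l=\langle e_l,z_l'\rangle,\quad\beta_l'=\langle e_l',z_l\rangle,\quad\gamma_l=\langle e_l,e_l'\rangle.$$
The quantities
$$r_{l+1},\quad\frac{\Delta_{l+1}}{\min(\Delta_l,1)},\quad\sqrt{m_{l+1}}\,\beta_{l+1},\quad\sqrt{m'_{l+1}}\,\beta'_{l+1},\quad\sqrt{m_{l+1}m'_{l+1}}\,\gamma_{l+1}$$
are averages of conditionally i.i.d. variables of bounded sub-exponential norm. By Lemma A.2, w.h.p. they are all within $o(1)$ of their conditional means. Work on this event and on (7). The means are computed from the kernel
$$\kappa(z,z')=\mathbb E\langle T_lz,T_lz'\rangle=e^{-s^2(|z|^2+|z'|^2)/2}\cosh(s^2\langle z,z'\rangle).$$

*Step 1: the inputs separate.* Use $(\cos y-\cos y')^2=(1-\cos(y+y'))(1-\cos(y-y'))$ and $\cosh\ge1$ to get
$$\mathbb E[\Delta_{l+1}\mid\mathcal F_l]\ge\big(1-e^{-s^2|z_l+z_l'|^2/2}\big)\big(1-e^{-s^2\Delta_l/2}\big).\tag{8}$$
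We have $|z_l+z_l'|^2\ge c$ for all $l$. For $l=0$ this is A3. For $l\ge1$ it follows from $q_l,q_l'\ge0.45$ and $r_l\ge-o(1)$. Thus $\Delta_{l+1}\ge c\min(\Delta_l,1)$, and at $t_0=\lceil\sqrt L\rceil$,
$$\Delta_{t_0}\ge e^{-2(1-\varepsilon)\lambda k-o(L)}.$$

For $l\ge t_0$, (7) gives $|z_l+z_l'|^2=4q_*-\Delta_l+o(1)$. Recall that $s^2(1-\omega)/2=\chi$. By (8), there is a constant $\eta\in(0,q_*-r_*)$ such that $\Delta_l\le\eta$ implies $\Delta_{l+1}\ge\chi^{1-\varepsilon/2}\Delta_l$. Hence $\Delta_t>\eta$ at some time $t$ with
$$t_0\le t\le(1-\varepsilon/2)k+o(L).$$
In particular, $k-t\to\infty$ uniformly.

*Step 2: the features reach their limiting correlation.* For $l\ge2$ we have $r_l\ge e^{-s^2}-o(1)>0$. So $r_t$ lies in $I=[0,q_*-\eta/3]$. For $l\ge t$ we have $r_{l+1}=R(r_l)+o(1)$.

By convexity, $R$ maps $I$ into its interior, and $|R(r)-r_*|\le\vartheta|r-r_*|$ on $I$ for some $\vartheta<1$. Therefore $r_l$ stays in $I$, and $r_l=r_*+o(1)$ for $l\ge(t+k)/2$.

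*Step 3: the tangent vectors decorrelate.* Differentiate $\kappa$ in the directions $e_l$ and $e_l'$, and use (7). For $l\ge(t+k)/2$ this gives
$$\sqrt\chi\,\beta_{l+1}=R'(r_*)\beta_l+o(1),\qquad\chi\,\gamma_{l+1}=R'(r_*)\gamma_l+R''(r_*)\beta_l\beta_l'+o(1).$$
The sequence $\beta'$ obeys the same recursion as $\beta$. All three sequences are bounded by one, and $0<R'(r_*)<1<\chi$. So they are $o(1)$ at $l=k-1$.

The Gram matrix of $(z_{k-1},z'_{k-1},e_{k-1},e'_{k-1})$ is therefore within $o(1)$ of the covariance matrix of $(U,U',G,G')$ in the definition of $\sigma$. Since $V_k$ is a continuous function of this Gram matrix, the lemma follows. ∎

**Proof of Theorem 6.1(a).** We remove the common component by subtracting an average over reference inputs.

Fix $\varepsilon>0$ and an integer $N_0$. Choose pairs $p_1,\dots,p_{N_0}$ whose inputs lie in $\mathbb H$ at mutual distance at least $2$. Put
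$$S'(p)=S(p)-\frac1{N_0}\sum_iS(p_i).$$
The subtracted term is $O_P(\sqrt{L/n})$, which is negligible. The increment of $nS'(p)$ at one neuron of layer $k$ has conditional variance
$$V_k'(p)=\frac1{N_0}\sum_iV_k(p,p_i)-\frac1{2N_0^2}\sum_{i,i'}V_k(p_i,p_{i'}).$$
Every input is at distance at least $1$ from all but at most one reference input. By Lemma C.1, w.h.p., for all $p\in\mathcal P$,
$$\sum_kV_k'(p)\le L\big(\sigma^2+C\varepsilon+C/N_0\big).$$

Take $\theta=\sqrt{2Hn/(\sigma^2L)}$, so that $\theta/n\to0$. Applying (5) conditionally at each neuron gives
$$\mathbb E\exp\Big(\theta S'(p)-\frac{\theta^2}{2n}\sum_kV_k'(p)-\frac{CL\theta^3}{n^2}\Big)\le1.$$
Here $L\theta^3/n^2=o(H)$. By Markov's inequality and a union bound, w.h.p.
$$\theta\max_{\mathcal P}S'\le(2+C\varepsilon+C/N_0)H.$$
Since $2H/\theta=\sigma\sqrt{2HL/n}$, the claim follows on letting $\varepsilon\to0$ and $N_0\to\infty$. ∎

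**Proof of Theorem 6.1(b).** Fix a small $\varepsilon>0$.

*Step 1: a tree inside the grid.* Keep every $\lceil e^{\varepsilon\lambda L}\rceil$-th point in each coordinate. The new grid has spacing $\delta'$ and $N'$ points per side, with
$$\delta'\ge e^{-(1-\varepsilon)\lambda L-o(L)},\qquad N'\delta'\ge e^{-o(L)},\qquad\log N'\ge(1-C\varepsilon)\log N.$$
Put $\mu=\lfloor\sqrt L\rfloor$ and $J=\lfloor(1-\varepsilon)L/\mu\rfloor$. Let $\nu$ be the largest power of two with $(2\nu)^J\le N'$. Then $J\log\nu=\log N'-O(\sqrt L)$, and $\nu\to\infty$.

To a word $(\iota_1,\dots,\iota_J)$ with letters in $\{0,\dots,\nu-1\}^d$, assign the grid point
$$x^0+\delta'\sum_i(2\nu)^{J-i}\iota_i,$$
where $x^0$ is the lowest corner of the grid. Let $\mathcal T$ be the set of these points, each paired with $u$. If two words differ within their first $i$ letters, their points are at distance at least $\delta_i=\frac12\delta'(2\nu)^{J-i}$.

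Assign to level $i$ the layers $k\in(k_i,k_i+\mu]$, where $k_i=L-(J-i+1)\mu\ge\varepsilon L$. We have
$$\log\frac1{\delta_J}\le(1-\varepsilon)\lambda L+o(L),$$
$$\log\frac1{\delta_1}\le\frac1J\log\frac1{\delta'}+\Big(1-\frac1J\Big)\log\frac1{N'\delta'}+O(J)\le o(L).$$
So for large $n$, the inequality $\log(1/\delta_i)\le(1-\varepsilon/2)\lambda k_i$ holds at $i=1$ and at $i=J$. Both sides are affine in $i$, so it holds for every $i$.

By Lemma C.1 with $\varepsilon/2$, w.h.p. $V_k(p,p')=2\sigma^2+o(1)$ whenever $k$ belongs to level $i$ and the words of $p,p'$ differ within their first $i$ letters.

*Step 2: a Gaussian field on the tree.* For $k$ in level $i$, let $Z_{kj}(p)$ be a $\mathcal N(0,\sigma^2)$ variable indexed by $k$, $j$ and the first $i$ letters of $p$. Variables with different indices are independent, and all are independent of the weights. Put $Z_{kj}=0$ for $k\le k_1$.

The variance $V_k^Z(p,p')$ of $Z_{kj}(p)-Z_{kj}(p')$ is $2\sigma^2$ in the situation at the end of Step 1, and is zero otherwise. Consequently,
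$$\mathbb E\max_{k,\ p,p'\in\mathcal T}\big(V_k^Z(p,p')-V_k(p,p')\big)_+=o(1).\tag{9}$$

The field $Z=\frac1n\sum_{k,j}Z_{kj}$ is a Gaussian branching random walk with $J$ generations, $\nu^d$ children per vertex, and step variance $\sigma^2\mu/n$. The expected maximum of $\nu^d$ independent standard Gaussians is $(1+o(1))\sqrt{2d\log\nu}$. Choosing the best child in each generation therefore gives
$$\mathbb E\max_{\mathcal T}Z\ge(1-o(1))\,J\sigma\sqrt{2\mu d\log\nu/n}\ge(1-C\varepsilon)\,\sigma\sqrt{2HL/n}.\tag{10}$$

*Step 3: comparison.* Fix $\Lambda\ge1$ and put
$$\theta=\Lambda\sqrt{Hn/L},\qquad F(y)=\frac1\theta\log\sum_{p\in\mathcal T}e^{\theta y_p}.$$
Then $\theta/n\to0$ and $\max y\le F(y)\le\max y+H/\theta$.

Order the neurons $(k,j)$ lexicographically. Replace $Y_{kj}$ by $Z_{kj}$ one neuron at a time, starting from the last. At neuron $(k,j)$, the remaining terms add up to
$$y=\frac1n\Big(\sum_{\text{earlier}}Y+\sum_{\text{later}}Z\Big).$$
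The pair $(w_{kj},Z_{kj})$ is independent of $\mathcal F_{k-1}$ and $y$ jointly. Condition on the latter two, and apply Lemma A.3 to $Y_{kj}$ and to $Z_{kj}$, with $\tau=\theta/n$ and $\pi_p\propto e^{\theta y_p}$. This gives
$$\mathbb EF(y+Y_{kj}/n)-\mathbb EF(y+Z_{kj}/n)\ge-\frac\theta{4n^2}\,\mathbb E\max_{p,p'}(V_k^Z-V_k)_+-\frac{C\theta^2}{n^3}.$$
Sum over the $nL$ neurons and use (9):
$$\mathbb E\max_{\mathcal T}S\ge\mathbb E\max_{\mathcal T}Z-\frac H\theta-o\Big(\frac{\theta L}n\Big)-\frac{CL\theta^2}{n^2}.$$
The first error equals $\Lambda^{-1}\sqrt{HL/n}$. The other two are $o(\sqrt{HL/n})$.

Write $\Theta_n=\max_XS/\sqrt{HL/n}$. Using (10), and then letting $\Lambda\to\infty$ and $\varepsilon\to0$, we obtain
$$\liminf_{n\to\infty}\mathbb E\Theta_n\ge\sigma\sqrt2.\tag{11}$$

*Step 4: convergence in probability.* Apply (5) with $\tau=\sqrt{H/(nL)}$ at every neuron, and sum over the grid. This gives $\mathbb Ee^{H\Theta_n}\le e^{CH}$, so $\mathbb Ee^{\Theta_n}\le e^C$ by Jensen's inequality.

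The positive parts of $\Theta_n$ are thus uniformly integrable, and part (a) implies $\mathbb E(\Theta_n-\sigma\sqrt2)_+\to0$. Together with (11), this gives $\mathbb E|\Theta_n-\sigma\sqrt2|\to0$.

Replacing $Y$ by $-Y$ changes neither the variances nor the sub-exponential norms. Both parts therefore hold for $-S$ as well. ∎
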